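# Spectral Splitting: The Optimal Geometry of Sparse Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral theory of superposition describes feature geometry under one hypothesis: that the fractional dimensionalities of the features add up to the hidden dimension. We determine when optimal networks satisfy it. We solve the ReLU toy model of superposition in the sparse limit at every ratio $\alpha=n/m\ge2$ of features to dimensions, with no restriction on weights or biases. The solution gives the optimal loss with its exact constant, and the spectral measure of almost every feature in every near-optimal network. Capacity is asymptotically saturated exactly when $\alpha=2$ or $\alpha\ge\alpha_2$, where $\alpha_2\approx3.0405$ is an explicit algebraic number. In between, a positive fraction of the features form *bent pairs*. These are nearly antipodal, and each member splits its norm between two eigenvalues of the frame operator. The lower bound comes from a weighted Welch bound that detects the sign of interference. The matching networks are built from Gauss sums and combinatorial designs.

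## 1 Introduction

A network that stores $n$ features in $m<n$ dimensions must choose which features interfere, and by how much. The standard setting for this choice is the toy model of Elhage et al. (2022), which reconstructs a sparse vector $x$ as $\operatorname{ReLU}(W^\top Wx+b)$.

Ivanov et al. (2026) study this model through the frame operator $F=WW^\top$. They attach two quantities to each column $W_i$:

- **Fractional dimensionality.** This is $D_i=\|W_i\|^4/\sum_j\langle W_i,W_j\rangle^2$, with $D_i=0$ if $W_i=0$. One always has $\sum_iD_i\le m$. Equality is called *capacity saturation*.
- **Spectral measure.** This is the probability measure $\mu_i$ that gives each eigenvalue of $F$ the fraction of $\|W_i\|^2$ lying in its eigenspace. A feature is *localized* if $\mu_i$ is a single atom.

They show that saturation localizes every feature, so that $W$ is an orthogonal sum of tight frames (see also Scherlis et al., 2022). Their evidence for saturation itself is experimental. This leaves open whether the loss favors saturation, and which geometry it favors otherwise.

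We answer both questions as the activation probability $p$ tends to zero. There are two thresholds, $\alpha_1\approx2.288$ and $\alpha_2\approx3.0405$.

| $\alpha=\lim n/m$ | Optimal geometry | Atoms of $\mu_i$ | $\lim\sum_iD_i/m$ |
|---|---|---|---|
| $\alpha=2$ | antipodal pairs | one | $1$ |
| $2<\alpha\le\alpha_1$ | bent pairs | two | $<1$ |
| $\alpha_1<\alpha<\alpha_2$ | bent pairs and unpaired features | two and one, respectively | $<1$ |
| $\alpha\ge\alpha_2$ | nearly tight frame with small overlaps | one | $1$ |

**This paper makes three contributions:**

- We prove that the optimal loss is $(\mathcal E(\alpha)+o(1))\,np^2/3$ for an explicit function $\mathcal E$. Analyses that treat interference as Gaussian give an extra factor $\log(1/p)$ (Cowsik et al., 2024; Guo et al., 2026). The optimum has no such factor.
- We show that every near-optimal network has the geometry in the table.
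- We find the exact range in which optimal networks saturate capacity. Outside it, imposing saturation increases the loss by a constant factor.

## 2 Motivating Bent Pairs

This section explains informally where the new geometry comes from.

**2.1. The Price of an Overlap**

Take two unit features, each active with probability $p$ and uniform on $[0,1]$ when active. A positive overlap creates an error when just one of them is active, which has probability of order $p$. A negative overlap $-a$ is removed by the ReLU unless both are active. It then costs each feature $p^2\phi(a)/3$, where, for independent uniform $u,u'$,

$$
\phi(a)=3\,\mathbb E\min(u,au')^2=\begin{cases}a^2-a^3/2,&0\le a\le1,\\ 1-1/(2a),&a\ge1.\end{cases}
$$

So overlaps should be negative, and the cubic term gives large overlaps a discount. We will use the elementary bounds

$$
\tfrac12\min(1,a^2)\le\phi(a)\le a^2,\qquad \phi(a)\ge a^2-a^3/2 .
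$$

**2.2. Sums and Differences**

Group the features into pairs with overlap $-t$. Suppose that in sum and difference coordinates the Gram matrix is $S\oplus T$, with diagonals $1-t$ and $1+t$. The overlaps between pairs $a$ and $b$ are $(S_{ab}\pm T_{ab})/2$. They can both be nonpositive only if $|S_{ab}|\ge|T_{ab}|$. The short sum vectors must therefore interfere as much as the long difference vectors.

Let both families be tight frames whose off-diagonal rows have squared norm $v$. Their eigenvalues are $\theta_\pm=(1\pm t)+v/(1\pm t)$. Each feature costs $\phi(t)+v$ and uses

$$
\rho(t,v)=\frac12\left[\frac{(1+t)^2}{(1+t)^2+v}+\frac{(1-t)^2}{(1-t)^2+v}\right] \tag{2.1}
$$

dimensions. When $\theta_+\ne\theta_-$, no feature is localized.

For example, $(t,v)=(0.9,0.6)$ uses $0.437$ dimensions at cost $1.046$. With the same budget, a tight frame with small negative overlaps costs $1.289$. The best mixture of such a frame with antipodal pairs costs $1.068$.

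It remains to realize these signs, and to show that no other arrangement does better.

## 3 Tools for Signed Interference

Throughout, the $x_j$ are independent. Each is $0$ with probability $1-p$ and uniform on $[0,1]$ otherwise. We write $\|\cdot\|$ for the operator norm of a matrix, $\|\cdot\|_F$ for its Frobenius norm, and $J$ for the all-ones matrix.

**One-Sided Interference:** The pricing of Section 2.1 survives arbitrary biases and arbitrarily many simultaneously active features (Pf. in C.1).

**Lemma 3.1 (Cost of a Row).** *Let $p\to0$, and let $a_0\ge0$ and $Z=b+\sum_{j\ge1}a_jx_j$ depend on $p$, the sum being finite. Suppose $\ell:=\mathbb E(x_0-(a_0x_0+Z)_+)^2=O(p^2)$. Then*
$$
a_0\to1,\qquad\sum_{j\ge1}(a_j)_+^2\to0,\qquad 3\ell/p^2\ge\sum_{j\ge1}\phi(|a_j|)-o(1).
$$

**From Local to Global Spectra:** Positivity of a Gram matrix will control its negative entries only on small sets of features. Shrinking the small entries makes the control global (Pf. in B.1). Let $f(a)=\min(a,2a^2)$, and let $f[A]$ denote entrywise application.

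**Lemma 3.2 (Entrywise Alon–Boppana Bound).** *Let $\Delta,r\ge2$ be integers. Let $A$ be symmetric and entrywise nonnegative, with zero diagonal and at most $\Delta$ nonzero entries per row. If every principal submatrix of order at most $\Delta^r$ has norm less than $1-1/r$, then $\|f[A]\|\le1$.*

**Realizing a Geometry:** The next two lemmas supply the signs and the magnitudes needed in Section 2.2 (Pf. in A.1 and A.2).

**Lemma 3.3 (Sign Correction).** *Fix signs $\epsilon_{ab}=\epsilon_{ba}$ for distinct $a,b\in[N]$. For every large prime $q$ there are real $q^3\times q^3$ matrices $U_1,\dots,U_N$ and an orthogonal projector $\Pi$ of corank $q^2$ such that*
$$
U_a^\top U_a=\Pi,\qquad U_a^\top U_b=\epsilon_{ab}\,(q^{-1}H_{ab}-q^{-2}J)\quad(a\ne b).
$$
*Here $H_{ab}$ is a $0/1$ matrix with $q^2$ ones in each row.*

**Lemma 3.4 (Matched Frames).** *Let $0\le t<1$ and $v,\varepsilon>0$. For some $N$ there are positive semidefinite $N\times N$ matrices $S,T$, with constant diagonals $1-t$ and $1+t$, such that*
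$$
|T_{ab}|\le|S_{ab}|\ \ (a\ne b),\qquad\sum_{a\ne b}S_{ab}^2\le N(v+3\varepsilon),\qquad\operatorname{rank}S+\operatorname{rank}T<2N\rho(t,v).
$$

## 4 Solving the Sparse Toy Model

**Setup.** For $W\in\mathbb R^{m\times n}$ and $b\in\mathbb R^n$, let $M=W^\top W$ and define the normalized loss

$$
\mathcal L(W,b)=\frac3{np^2}\,\mathbb E\|x-\operatorname{ReLU}(Mx+b)\|^2 .
$$

Limits are taken along any sequence with

$$
p\to0,\qquad np^{3/4}\to\infty,\qquad n/m\to\alpha\in[2,\infty).
$$

The middle condition holds whenever an input has at least one active feature on average. There is no upper restriction on $n$.

**Phase Parameters.** For $c\in[\sqrt{5/8},7/8]$, put $s=\sqrt{1-c^2}$ and let $t$ be the unique root in $(2sc,1]$ of

$$
3t^2(tc-s)=8s^2(c-ts). \tag{4.1}
$$

Define

$$
\lambda=2c+\frac{3t^2}{4s},\quad\theta_\pm=\frac\lambda{c\pm s},\quad v=(1+t)(\theta_+-1-t),\quad\rho_c=\frac{c+ts}\lambda,\quad\gamma=\frac{2sc}t .
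$$

Let $c_*\approx0.8684$ be the unique solution in this interval of

$$
(2-c)(3+2c-4c^2)^2=32(1+c)^2s^5. \tag{4.2}
$$

Set $\alpha_1=1/\rho_{c_*}$ and $\alpha_2=\lambda(c_*)$. Each ratio $\alpha$ receives parameters as follows.

1. If $2\le\alpha\le\alpha_1$, choose $c\le c_*$ with $\rho_c=1/\alpha$, and put $\beta=1$.
2. If $\alpha_1<\alpha<\alpha_2$, take $c=c_*$ and define $\beta\in(0,1)$ by $\beta\rho_c+(1-\beta)/\lambda=1/\alpha$.
3. If $\alpha\ge\alpha_2$, take the parameters at $c_*$, put $\beta=0$, and reset $\lambda=\alpha$.

Appendix B.2 checks that these choices are possible. In all three cases,

$$
\lambda/\alpha=\beta(c+ts)+1-\beta. \tag{4.3}
$$

### 4.1 The Optimal Loss

**Theorem 1 (Optimal Loss).** *For every $\alpha\ge2$,*
$$
\inf_{W,b}\mathcal L(W,b)\longrightarrow\mathcal E(\alpha):=\beta\left(t^2-\tfrac12t^3+v\right)+(1-\beta)(\lambda-1).
$$
*In particular, $\mathcal E(\alpha)=\alpha-1$ for $\alpha\ge\alpha_2$.*

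The proof reduces the optimization over all networks to one variable. For $|a|<1/\gamma$, let $h(a)$ be the even part of $(1-a)\sqrt{1-\gamma a}$, and put

$$
\Psi(a)=2\lambda h(a)-1-2\gamma a^2-\tfrac12|a|^3 .
$$

Write $\sqrt{1-z}=1-\sum_{k\ge1}w_kz^k$. Then $w_1=1/2$, and the $w_k$ are positive and decreasing. Hence, for $0<\gamma<1$,

$$
(1-a)\sqrt{1-\gamma a}=1-\left(1+\tfrac\gamma2\right)a+\sum_{k\ge2}d_ka^k,\qquad d_k=\gamma^{k-1}(w_{k-1}-\gamma w_k)>0. \tag{4.4}
$$

**Lemma 4.1 (Scalar Problem;** Pf. in B.2**).** *In each phase, $0<\gamma<1$ and $(\lambda-2)\gamma\ge3/4$. The minimum of $\Psi$ is $\psi:=\mathcal E(\alpha)+\lambda^2/\alpha$, and every minimizer lies in $\{0,\pm t\}$.*

*Proof of Theorem 1.* The upper bound is proved in A.3. For the lower bound, take any sequence of networks with $\mathcal L=O(1)$.

*Step 1: Removing expensive features.* Let $\Omega$ be the set of features whose own squared error has expectation at most $Kp^2$. Lemma 3.1 holds along every sequence, so its errors are uniform for fixed $K$. Let $K\to\infty$ slowly enough that they remain uniformly $o(1)$. By Markov's inequality, $|\Omega|=n-o(n)$.

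Let $G$ be the principal submatrix of $M$ on $\Omega$. Write

$$
G=I-A+E,\qquad A_{ij}=\max(-G_{ij},0).
$$

By Lemma 3.1, every row of $E$ has norm at most some $\varepsilon=o(1)$, and

$$
n\mathcal L\ge\sum_{i,j\in\Omega}\phi(A_{ij})+\Xi-o(n),\qquad\Xi:=\sum_{i\in\Omega,\,j\notin\Omega}\phi(|M_{ij}|). \tag{4.5}
$$

Since $A_{ij}\le1+\varepsilon$, this gives $\|A\|_F^2=O(n)$. Also $\|E\|_F^2=o(n)$.

*Step 2: Choosing a weight.* The norm of a symmetric nonnegative matrix is its largest eigenvalue. Thus $G\succeq0$ gives $\|A_U\|\le1+\varepsilon\sqrt{|U|}$ for every principal submatrix $A_U$.

Fix $\delta\in(0,1/2)$, and let $A^\delta$ keep only the entries of $A$ above $\delta$. Eventually each row has fewer than $\Delta=\lceil4/\delta^2\rceil$ such entries, since a star with $\Delta$ of them has norm above $2$. Apply Lemma 3.2 to $A^\delta/(1+\delta)$, with $r$ chosen so that $(1+\delta)(1-1/r)>1$. Eventually $\|f[A^\delta]\|\le(1+\delta)^2$.

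Now let $\delta\to0$ slowly, and set

$$
C=f[A^\delta],\qquad X=(I-\gamma C)^{1/2}.
$$

Then $0\le C\le A$ entrywise and $\|C\|\le1+o(1)$. Because $\gamma<1$, both $X$ and $X^{-1}$ have bounded norm.

*Step 3: A weighted Welch bound.* Let $P$ be the orthogonal projector onto the range of $G$. Then

$$
\|GX-\lambda P\|_F^2=\operatorname{tr}(G^2X^2)-2\lambda\operatorname{tr}(GX)+\lambda^2\operatorname{rank}G. \tag{4.6}
$$

Replacing $G$ by $I-A$ changes each trace by $o(n)$. The matrices $A$ and $C$ have zero diagonal, and $\operatorname{tr}(A^2C)\ge0$. Therefore

$$
\operatorname{tr}(G^2X^2)\le|\Omega|+\|A\|_F^2+2\gamma\langle A,C\rangle+o(n). \tag{4.7}
$$

We have $\operatorname{tr}C=0$ and $\operatorname{tr}C^k\ge0$ for all $k$. So (4.4) gives $\operatorname{tr}((I-C)X)\ge\operatorname{tr}h(C)$. The power series for $X$ also gives $-X_{ij}\ge\gamma C_{ij}/2$ for $i\ne j$. Hence

$$
\operatorname{tr}(GX)\ge\operatorname{tr}h(C)+\tfrac\gamma2\langle A-C,C\rangle-o(n). \tag{4.8}
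$$

Finally, for $a=A_{ij}$ and $a'=C_{ij}$,

$$
(\lambda-2)\gamma\,a'(a-a')\ge\tfrac12(a^3-a'^3)-\tfrac\delta2a^2. \tag{4.9}
$$

This is immediate if $a\le\delta$ or $a\ge1/2$. Otherwise $a'=2a^2\le a$, and it follows from $\frac12(a^2+aa'+a'^2)\le\frac32a^2=\frac34a'$.

Insert (4.7) and (4.8) into (4.6), and sum (4.9) over all entries. The result is

$$
\sum_{i,j}\left(A_{ij}^2-\tfrac12A_{ij}^3\right)+\lambda^2\operatorname{rank}G\ \ge\ \operatorname{tr}\Psi(C)+\|GX-\lambda P\|_F^2+\tfrac12\Big(\operatorname{tr}|C|^3-\sum_{i,j}C_{ij}^3\Big)-o(n),
$$

where $|C|=(C^2)^{1/2}$. Together with (4.5), this yields

$$
\begin{aligned}
n\big(\mathcal L-\mathcal E(\alpha)\big)+o(n)\ \ge\ &\ \Xi+\lambda^2(m-\operatorname{rank}G)+\operatorname{tr}\big(\Psi(C)-\psi I\big)\\
&+\|GX-\lambda P\|_F^2+\tfrac12\Big(\operatorname{tr}|C|^3-\sum_{i,j}C_{ij}^3\Big).
\end{aligned} \tag{4.10}
$$

All five terms on the right are nonnegative. For the third, use Lemma 4.1. For the fifth, put $r_i=\|Ce_i\|$ and $z_i=\max_jC_{ij}$. Jensen's inequality for the spectral measure of $C$ at $e_i$ gives the last step in

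$$
\sum_jC_{ij}^3\le z_ir_i^2\le r_i^3\le(|C|^3)_{ii}. \tag{4.11}
$$

Thus $\mathcal L\ge\mathcal E(\alpha)-o(1)$. ∎

### 4.2 Optimality Determines the Spectral Measure

For a near-optimal network, every term in (4.10) is $o(n)$. This fixes the geometry (Pf. in C.2).

**Theorem 2 (Optimal Geometry).** *Suppose $\mathcal L(W,b)\to\mathcal E(\alpha)$. Then $\operatorname{rank}W=m-o(n)$. Apart from $o(n)$ exceptions, the features have norm $1+o(1)$ and fall into two classes.*

1. ***Paired features.*** *There are $\beta n+o(n)$ of these. Each has one partner with overlap $-t+o(1)$, and all its other overlaps are $o(1)$. Moreover,*
$$
\mu_i\to\frac{1+t}2\,\delta_{\theta_+}+\frac{1-t}2\,\delta_{\theta_-},\qquad D_i\to\frac1{1+t^2+v}.
$$
2. ***Unpaired features.*** *All their overlaps are $o(1)$, and $\mu_i\to\delta_\lambda$ and $D_i\to1/\lambda$.*

*The convergence is uniform in each class, in the bounded Lipschitz metric for measures.*

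At $\alpha=\alpha_1$, for instance, $t\approx0.928$. A typical feature has $96.4\%$ of its squared norm near eigenvalue $2.23$ and the rest near eigenvalue $8.16$. Two consequences follow (Pf. in C.3).

**Corollary 3 (Saturation Threshold).** *Along every near-optimal sequence,*
$$
\frac1m\sum_iD_i\longrightarrow1-\alpha\beta\rho_c\,\frac{s^2(1-t^2)}{c^2-t^2s^2}.
$$
*The limit is $1$ if and only if $\alpha=2$ or $\alpha\ge\alpha_2$. At $\alpha_1$ it is about $0.937$.*

*Furthermore, for each $\alpha\in(2,\alpha_2)$ there is $\eta>0$ with the following property. If $p<\eta$, $n\ge1/p$ and $m=\lfloor n/\alpha\rfloor$, then every network with $\sum_iD_i\ge(1-\eta)m$ has loss at least $1+\eta$ times the infimum.*

**Corollary 4 (Bounded Polytopes Are Far from Optimal).** *Let $\alpha>2$. If the features split into mutually orthogonal groups of bounded size, then $\mathcal L\to\infty$.*

This covers all orthogonal sums of the digons, triangles, tetrahedra, pentagons and antiprisms seen in small models.

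## 5 Limitations and Conclusion

The theorems describe near-minimizers as $p\to0$. They give no practical bound on how small $p$ must be, and they do not say that gradient descent finds these networks. They are therefore compatible with the near-saturation that Ivanov et al. measure in trained models at $p\ge0.01$. The thresholds are specific to uniform amplitudes and equal importances.

In this setting the loss determines both the pairing of features and their spectral measures. Saturation is a theorem above $\alpha_2$, and it fails throughout $(2,\alpha_2)$. Where it fails, the spectral measure still describes the optimum, with two atoms per paired feature.

## 6 Impact Statement

This work is a mathematical analysis of a synthetic model. One lesson for interpretability is that a feature spread over several eigenspaces need not indicate incomplete training.

# Appendix

## A Constructing the Geometry

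### A.1 Sign Correction

*Proof of Lemma 3.3.* Let $\chi$ be the quadratic character of $\mathbb F_q$. Weil's bound states that $|\sum_x\chi(g(x))|\le(\deg g-1)\sqrt q$ for every nonconstant squarefree polynomial $g$. Consequently, given distinct $\omega_1,\dots,\omega_j$, each sign pattern of $(\chi(\omega+\omega_a))_{a\le j}$ occurs for $2^{-j}q+O_j(\sqrt q)$ values of $\omega$. For large $q$ we can therefore choose, one at a time, distinct $\omega_1,\dots,\omega_N$ with $\chi(\omega_a+\omega_b)=\epsilon_{ab}$.

Put $\mathrm e(x)=\exp(2\pi\mathrm ix/q)$. Let $U_a$ be the convolution operator on $\mathbb F_q^3$ whose Fourier multiplier at $(\xi,\eta,\zeta)$ is

$$
\mathrm e\big((\omega_a\xi^2-\omega_a^2\eta^2)/\zeta\big)\quad\text{if }\zeta\ne0,\qquad 0\quad\text{if }\zeta=0.
$$

Negating the frequency conjugates the multiplier, so $U_a$ is real. Also $U_a^\top U_a$ is the projector $\Pi$ onto the frequencies with $\zeta\ne0$.

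For $a\ne b$, put $\kappa=\omega_b-\omega_a$ and $\kappa'=\omega_b^2-\omega_a^2$. Both are nonzero, and $\chi(\kappa\kappa')=\epsilon_{ab}$. The kernel of $U_a^\top U_b$ at $(x,y,z)$ is

$$
q^{-3}\sum_{\zeta\ne0}\mathrm e(\zeta z)\sum_\xi\mathrm e(\kappa\xi^2/\zeta+\xi x)\sum_\eta\mathrm e(-\kappa'\eta^2/\zeta+\eta y).
$$

For $k\ne0$, the Gauss sum formula reads $\sum_\xi\mathrm e(k\xi^2+\xi x)=\chi(k)\,\mathfrak g\,\mathrm e(-x^2/(4k))$, where $\mathfrak g^2=\chi(-1)q$. The kernel is thus

$$
\epsilon_{ab}\,q^{-2}\left(q\,\mathbf 1\!\left[z=\frac{x^2}{4\kappa}-\frac{y^2}{4\kappa'}\right]-1\right).
$$

The indicator equals $1$ at exactly $q^2$ points. ∎

### A.2 Matched Frames

We first show that it is enough to match the distributions of the entries.

**Lemma A.1 (Rearrangement).** *Let $Q\ge k\ge2$, with $Q$ a power of two. Let $Y^{(1)},\dots,Y^{(Q)}$ be symmetric $k\times k$ matrices with all diagonal entries equal to $g$. A direct sum of copies of $\bigoplus_\ell Y^{(\ell)}$ is orthogonally similar to a matrix $\widehat Y$ with diagonal $g$, whose order depends only on $k$ and $Q$.*

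*The construction is monotone in the following sense. Suppose a second list $Y'^{(\ell)}$ has constant diagonal $g'$, and for each $i\ne j$ the sorted values $|Y'^{(\ell)}_{ij}|$ are termwise at most the sorted values $|Y^{(\ell)}_{ij}|$. Then $|\widehat Y'_{ab}|\le|\widehat Y_{ab}|$ for all $a\ne b$.*

*Proof.* Let $\mathcal P$ be the set of two-element subsets of $[k]$, and fix an ordering of $\mathbb F_Q$. For each $e\in\mathcal P$, choose:

- a map $\xi_e:[k]\to\mathbb F_Q$ that identifies the two elements of $e$ and no other pair;
- a bijection $\pi_e:[Q]\to\mathbb F_Q$ that sorts the numbers $|Y_e^{(\ell)}|$.

Take one copy of $Y^{(\ell)}$ for each $y,z\in\mathbb F_Q^{\mathcal P}$ with $\sum_ez_e=0$. Assign row $i$ of this copy to the cell $(i,u)\in[k]\times\mathbb F_Q^{\mathcal P}$, where

$$
u_e=y_e+z_e\xi_e(i)+\pi_e(\ell)\,\mathbf 1[i=\max e].
$$

Given the cell, each choice of $\ell$ and $z$ determines $y$. So each cell receives $Q^{|\mathcal P|}$ rows, all from different copies. Its diagonal block is $gI$. The block between distinct cells with the same $i$ is zero.

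Let $i<j$ and $e=\{i,j\}$. The cells $(i,u)$ and $(j,u')$ share exactly one copy. Indeed, $u'_e-u_e=\pi_e(\ell)$ determines $\ell$. The other coordinates of $u'-u$ determine $z_{e'}$ for $e'\ne e$. The zero sum determines $z_e$, and then $u$ determines $y$. Hence the block between these cells has a single possibly nonzero entry. Its modulus is the value in position $u'_e-u_e$ of the sorted list for $e$.

Conjugate each cell by a normalized Sylvester–Hadamard matrix. The diagonal blocks stay $gI$. Every entry of the block just described now has that modulus divided by $Q^{|\mathcal P|}$. This proves both assertions. ∎

*Proof of Lemma 3.4.* Let $k\to\infty$ through powers of two. Given $g,w>0$, put $d=\lceil kg^2/(g^2+w)\rceil$. Let $V$ consist of $d$ columns chosen uniformly without replacement from a $k\times k$ Hadamard matrix, and let $Y=(g/d)VV^\top$. This matrix is positive semidefinite, with rank $d$ and diagonal $g$.

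Each off-diagonal entry is $g/d$ times the sum of $d$ draws without replacement from equally many signs $+1$ and $-1$. Its variance is $g^2(k-d)/(d(k-1))$. By the hypergeometric central limit theorem, $\sqrt k\,Y_{ij}$ converges in law to $N(0,w)$. Hoeffding's inequality gives

$$
\Pr(|Y_{ij}|>y)\le2\exp(-dy^2/(2g^2)). \tag{A.1}
$$

In particular, $kY_{ij}^2$ is uniformly integrable.

Form an $S$-list from all outcomes with $(g,w)=(1-t,v+2\varepsilon)$. Form a $T$-list from all outcomes with $(g,w)=(1+t,v+\varepsilon)$. Repeat the lists until they have a common length $Q_0$. At any off-diagonal position $e$, let $\sigma_j$ be the sorted values of $|S_e|$, and let $\tau_j$ be the sorted values of $\min(|T_e|,1-t)$. These sequences do not depend on $e$.

The $S$-list has the larger limiting variance. Convergence of quantiles shows that $\mathcal B=\{j:\tau_j>\sigma_j\}$ has size $o(Q_0)$. Uniform integrability then gives $k\sum_{j\in\mathcal B}\tau_j^2=o(Q_0)$. Make three changes.

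1. Replace by $(1+t)I$ each $T$-matrix having an off-diagonal modulus above $1-t$. By (A.1) and a union bound, this affects a fraction $o(1)$.
2. For each $j\in\mathcal B$, append the positive semidefinite matrix $(1-t-\tau_j)I+\tau_jJ$ to the $S$-list, and append $(1+t)I$ to the $T$-list.
3. Repeat both lists equally often, and pad them with a fraction $o(1)$ of $(1-t)I$ and $(1+t)I$ respectively. Choose the final length to be a power of two that is at least $k$.

At every off-diagonal position the $S$-list now dominates the $T$-list. For $j\notin\mathcal B$, match $\tau_j$ with $\sigma_j$. For $j\in\mathcal B$, match $\tau_j$ with the appended $\tau_j$, and the appended zero with $\sigma_j$.

The mean off-diagonal squared row norm in the $S$-list is $v+2\varepsilon+o(1)$. In each list, the mean rank divided by $k$ tends to $g^2/(g^2+w)$, which is less than $g^2/(g^2+v)$. Fix a large $k$ and apply Lemma A.1. ∎

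### A.3 The Optimal Networks

**Lemma A.2 (Achievability).** *Let $0\le t<1$ and $v>0$. Suppose $p\to0$, $np^{3/4}\to\infty$ and $\liminf m/n\ge\rho(t,v)$. Then $\limsup\inf_{W,b}\mathcal L\le\phi(t)+v$.*

*Proof.* Fix $\varepsilon>0$ and take $S,T$ from Lemma 3.4. Define a $2N\times2N$ matrix $B$ with blocks

$$
B_{ab}=\frac12\begin{pmatrix}S_{ab}+T_{ab}&S_{ab}-T_{ab}\\S_{ab}-T_{ab}&S_{ab}+T_{ab}\end{pmatrix}.
$$

It is orthogonally similar to $S\oplus T$. Its diagonal blocks are $\left(\begin{smallmatrix}1&-t\\-t&1\end{smallmatrix}\right)$, so all its entries have modulus at most $1$. Since $|T_{ab}|\le|S_{ab}|$, there are symmetric signs with $\epsilon_{ab}B_{ab}\le0$ entrywise for $a\ne b$.

By Bertrand's postulate, choose primes $q$ with

$$
qp^{1/4}\to\infty,\qquad q\le p^{-3/10},\qquad q^3=o(n).
$$

Using Lemma 3.3, define $\widehat B_{ab}=B_{ab}\otimes U_a^\top U_b$ for $a\ne b$, and $\widehat B_{aa}=B_{aa}\otimes I$. With $\mathcal U=\bigoplus_aI_2\otimes U_a$,

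$$
\widehat B=\mathcal U^\top(B\otimes I)\,\mathcal U+\bigoplus_aB_{aa}\otimes(I-\Pi).
$$

Thus $\widehat B\succeq0$, and $\operatorname{rank}\widehat B\le q^3\operatorname{rank}B+2Nq^2$.

Let $M$ be a direct sum of as many copies of $\widehat B$ as fit, followed by an identity block of order $o(n)$. The strict rank inequality in Lemma 3.4 gives $\operatorname{rank}M\le m$ eventually. So $M=W^\top W$ for some $W\in\mathbb R^{m\times n}$. Use bias $0$ on the identity block, where the error is zero, and bias $-30q^{-2}$ elsewhere.

Row $i$ of $\widehat B$ has diagonal entry $1$ and entry $-t$ at a partner $i'$. Its other positive entries are at most $q^{-2}$. Its other negative entries $-a_j$ satisfy

$$
\sum_ja_j\le2Nq,\qquad v_i:=\sum_ja_j^2\le2N.
$$

Each entry of $B$ outside the diagonal blocks produces $q^2$ of the $a_j$, each smaller in modulus by a factor of at least $q$. So the average of $v_i$ is at most $v+3\varepsilon$.

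If $k$ features in the block are active, the error at $i$ is at most $k$. The expected number active is $2Nq^3p=O(p^{1/10})$. Hence the event $k>30$ contributes $O(p^3)$ to the expected squared error. When $k\le30$, the bias cancels all positive interference, and the output $x'_i$ satisfies

$$
0\le x_i-x'_i\le\min(x_i,\ tx_{i'}+Y),\qquad Y=30q^{-2}+\sum_ja_jx_j .
$$

The variable $Y$ is independent of $(x_i,x_{i'})$, and

$$
\mathbb EY^2\le pv_i/3+(30q^{-2}+Nqp)^2=pv_i/3+o(p).
$$

Split according to whether the partner is active. The expected squared error at $i$ is at most

$$
p\,\mathbb EY^2+p^2\,\mathbb E\min(u,tu'+Y)^2+O(p^3)\le\frac{p^2}3\big(v_i+\phi(t)+o(1)\big).
$$

Average over $i$ and let $\varepsilon\to0$. ∎

*Upper bound in Theorem 1.* Let $\alpha>2$. Apply Lemma A.2 to $\lfloor\beta n\rfloor$ features with parameters $(t,v)$. Apply it to the remaining features, in an orthogonal subspace, with parameters $(0,\lambda-1)$. We have $\rho(t,v)=\rho_c$ by B.2, and $\rho(0,\lambda-1)=1/\lambda$. So (4.3) shows that the dimensions suffice.

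For $\alpha=2$, we have $\mathcal E=1/2$. Take any small $v>0$. As $t\to1$, $\rho(t,v)\to2/(4+v)<1/2$ and $\phi(t)\to1/2$. Apply Lemma A.2 and let $v\to0$. ∎

## B Spectral Estimates

### B.1 The Covering Tree

*Proof of Lemma 3.2.* We may assume the weighted graph of $A$ is connected and has an edge. Let $\widetilde A$ be the weighted adjacency operator of its universal covering tree.

Root the tree. For each residue $j$ modulo $r$, delete the edges whose upper endpoint has depth congruent to $j$, and call the result $\widetilde A_j$. Its components have at most $\Delta^r$ vertices. Closed walks at a vertex of a component project injectively, with their weights, to closed walks in the image $U$ of that component. The component therefore has norm at most $\|A_U\|$. Since $\sum_j\widetilde A_j=(r-1)\widetilde A$ and there are finitely many sets $U$, we get $\|\widetilde A\|<1$.

Let $\Gamma=(I-\widetilde A)^{-1}=\sum_k\widetilde A^k$. For an edge $ij$ of weight $a$, put $y=y_{ij}=a\Gamma_{ij}>0$. Let $Y_i=\sum_jy_{ij}$, so that $\Gamma_{ii}=1+Y_i$.

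The inverse of the $2\times2$ submatrix of $\Gamma$ on $\{i,j\}$ is a Schur complement of $I-\widetilde A$. Its off-diagonal entry is $-a$, because no other path joins $i$ to $j$. Thus $\Gamma_{ij}=a(\Gamma_{ii}\Gamma_{jj}-\Gamma_{ij}^2)$, or

$$
a^2(1+Y_i)(1+Y_j)=y(1+y).
$$

These quantities are invariant under deck transformations, so they descend to the original graph. The matrix with entries $\hat a=y_{ij}/\sqrt{Y_iY_j}$ is symmetric and similar to a stochastic matrix. It has norm $1$. Since $(1+Y_i)(1+Y_j)\ge(1+y/\hat a)^2$,

$$
a^2\le\hat a^2\,\frac{y(1+y)}{(y+\hat a)^2}\le\frac{\hat a^2}{\min(1,2\hat a)}.
$$

If $\hat a\ge1/2$, this gives $a\le\hat a$. Otherwise it gives $2a^2\le\hat a$. In both cases $f(a)\le\hat a$, and entrywise domination of nonnegative matrices completes the proof. ∎

### B.2 The Scalar Problem

We verify the definitions of Section 4 and prove Lemma 4.1.

*The root $t$.* Let $H(t)=3t^2(tc-s)-8s^2(c-ts)$. It is strictly increasing for $t\ge s/c$, and $2sc>s/c$. Also

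$$
H(2sc)=4s^2c(c^2-s^2)(3sc-2)<0,\qquad H(1)=(c-s)(3-8s^2)\ge0.
$$

So $t$ exists, is unique, and depends continuously on $c$. It follows that $0<\gamma<1$, $t>2sc>0.8$ and $c+ts>1/c>1$. In particular, $1/\rho_c<\lambda$. The value $t=1$ occurs only at $c=\sqrt{5/8}$. There $\lambda=2(c+s)$, $v=0$ and $\rho_c=1/2$.

*The bound on $(\lambda-2)\gamma$.* Since $c-ts\ge tc-s>0$, (4.1) gives $t\ge s\sqrt{8/3}$. Therefore

$$
(\lambda-2)\gamma=\tfrac32tc-\frac{4sc(1-c)}t\ge\sqrt6\,c(s+c-1).
$$

With $c=\cos\omega$, the last expression is concave on $0\le\omega\le\pi/4$. At the two endpoints of our interval it exceeds $0.76$. It therefore exceeds $3/4$ throughout.

*Identities.* Equation (4.1) and the definition of $\lambda$ give

$$
\lambda(tc-s)=2t(c^2-s^2). \tag{B.1}
$$

This says $(1+t)\theta_+-(1-t)\theta_-=4t$. Hence, for both signs,

$$
(1\pm t)\theta_\pm=(1\pm t)^2+v. \tag{B.2}
$$

Since $\theta_->2$, we get $v>0$ whenever $t<1$. In that case (2.1) gives $\rho(t,v)=\rho_c$.

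Multiply (B.2) by $(c\pm s)^2$ and average over the signs. This gives $\lambda(c+ts)=1+t^2+4tsc+v$. As $\sqrt{1\pm\gamma t}=c\pm s$, we obtain

$$
\Psi(t)=2\lambda(c+ts)-1-4tsc-\tfrac12t^3=\phi(t)+v+\lambda^2\rho_c,\qquad\Psi(0)=2\lambda-1. \tag{B.3}
$$

By (B.1),

$$
\Psi'(t)=2\lambda s+\gamma\frac{\lambda(tc-s)}{c^2-s^2}-4\gamma t-\tfrac32t^2=2s(\lambda-2c)-\tfrac32t^2=0.
$$

*The threshold.* By (B.3) and the definition of $\lambda$, we have $\Psi(t)-\Psi(0)=t^3-2\lambda(1-c)$. Put $\Lambda=c(\lambda-2c)+2s^2>0$. Equation (B.1) says $t=\lambda s/\Lambda$, and also $t^2=\frac43s(\lambda-2c)$. Thus

$$
\Psi(t)-\Psi(0)=\frac{2\lambda(1-c)}{3\Lambda}\left[(2-c)(\lambda-2c)-6s^2\right].
$$

This has the sign of $(2-c)t^2-8s^3$. At $c=\sqrt{5/8}$ it is negative. At $c=7/8$ we have $H(0.9)<0$, so $(2-c)t^2>0.911>8s^3$, and it is positive.

At any zero, $\lambda-2c=6s^2/(2-c)$. Then $t=\lambda s/\Lambda=(3+2c-4c^2)/(2s(1+c))$, and (4.2) follows. Equation (4.2) has at most one solution in our interval. Indeed, the ratio of its right side to its left side has logarithmic derivative

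$$
\frac2{1+c}-\frac{5c}{s^2}+\frac1{2-c}+\frac{2(8c-2)}{3+2c-4c^2}\le1.2-10+0.9+6<0.
$$

So $c_*$ is well defined, and $\Psi(t)\le\Psi(0)$ for $c\le c_*$, with equality at $c_*$. The choice of $c$ in the first phase exists by continuity of $\rho_c$.

*The global minimum.* Let $c\le c_*$. By (4.4), the function $\Psi'(a)/a$ is strictly convex on $(0,1/\gamma)$. It vanishes at $t$. Since $\Psi(t)\le\Psi(0)$, it is negative somewhere before $t$. It is therefore positive after $t$, and before $t$ it changes sign at most once, from positive to negative. Thus $\Psi(a)>\Psi(t)$ for all positive $a\ne t$. Since $\Psi$ is even, this locates the minimizers in the first two phases.

In the third phase, raising $\lambda$ from $\alpha_2$ to $\alpha$ adds $2(\alpha-\alpha_2)(h(a)-1)\ge0$ to $\Psi(a)-\Psi(0)$. So $0$ remains a minimizer and no new one appears.

In every phase the minimum is $\beta\Psi(t)+(1-\beta)\Psi(0)$. By (B.3) and (4.3), this equals $\mathcal E(\alpha)+\lambda^2/\alpha$. ∎

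## C Remaining Proofs and Corollaries

### C.1 The Cost of a Row

*Proof of Lemma 3.1.* Put $r_a(z)=\int_0^1(u-(au+z)_+)^2\,du$. Then

$$
\ell=(1-p)\,\mathbb EZ_+^2+p\,\mathbb Er_{a_0}(Z).
$$

*Step 1: Preliminary bounds.* If $a_0/2+z\le0$, then $r_{a_0}(z)\ge1/24$. Otherwise $r_{a_0}(z)\ge\int_{1/2}^1((a_0-1)u+z)^2du$. So $r_{a_0}(z)$ is at least a positive constant times $\min(1,(a_0-1)^2+z^2)$. Hence

$$
a_0=1+O(\sqrt p),\qquad\mathbb E\min(1,Z^2)=O(p),\qquad\mathbb EZ_+^2=O(p^2). \tag{C.1}
$$

In particular, $|\mathbb Ee^{\mathrm iZ}|\ge\mathbb E\cos Z\ge1-O(p)$. For an independent copy $\tilde x_j$ of $x_j$,

$$
|\mathbb Ee^{\mathrm ia_jx_j}|^2=\mathbb E\cos\big(a_j(x_j-\tilde x_j)\big)\le1-2p(1-p)\left(1-\frac{\sin a_j}{a_j}\right).
$$

Taking the product over $j$ gives $\sum_j\min(1,a_j^2)=O(1)$.

For $\delta\le1$, let $\mathcal J_\delta=\{j\ge1:|a_j|>\delta\}$, and let $Z_\delta$ be $Z$ with those terms removed. Then $|\mathcal J_\delta|=O(\delta^{-2})$ and $\operatorname{Var}Z_\delta=O(p)$.

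Suppose $\delta\ge K_0\sqrt p$ for a large constant $K_0$. With probability at least $1/2$, no feature in $\mathcal J_\delta$ is active. This event is independent of $Z_\delta$, so $\mathbb E\min(1,Z_\delta^2)=O(p)$. The variance bound then forces $\mathbb EZ_\delta=O(\sqrt p)$. Therefore

$$
\mathbb EZ_\delta^2\le K_1p\qquad(K_0\sqrt p\le\delta\le1), \tag{C.2}
$$

with $K_1$ independent of $\delta$.

*Step 2: Positive entries.* Take $\delta=K_2\sqrt p$, where $K_2=\max(K_0,\sqrt{32K_1})$. By (C.2), $\Pr(Z_\delta\ge-\delta/4)\ge1/2$.

For each $j$ with $a_j>\delta$, consider the event that $j$ is the only active feature of $\mathcal J_\delta$, that $x_j\ge1/2$, and that $Z_\delta\ge-\delta/4$. These events are disjoint. Each has probability at least $p/8$ and forces $Z\ge a_j/4$. By (C.1), $\sum_{a_j>\delta}a_j^2=O(p)$.

Let $\mathcal I=\{j\ge1:0<a_j\le\delta\}$. Suppose that $\sum_{\mathcal I}a_j^2\ge\varepsilon>0$ along a subsequence. Put $Y=p^{-1/2}\sum_{\mathcal I}a_j(x_j-\mathbb Ex_j)$. For fixed $\nu>0$, the numbers $y_j=\nu a_j/\sqrt p$, $j\in\mathcal I$, are bounded, and $p\sum y_j^2=O_\nu(1)$. So

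$$
\log\mathbb Ee^{\nu Y}=p\sum_{j\in\mathcal I}\mathbb E\,(e^{y_ju}-1-y_ju)+O_\nu(p).
$$

This lies between $\nu^2\varepsilon/6-o(1)$ and $O_\nu(1)$. Using the upper bound at $2\nu$, the Paley–Zygmund inequality shows that $e^{\nu Y}\ge\frac12\mathbb Ee^{\nu Y}$ has probability bounded away from zero. For large fixed $\nu$, this event implies $Y\ge K_2/4+1$.

The remainder $Z_\delta-\sqrt p\,Y$ is independent of $Y$ and has second moment at most $K_1p$. It is at least $-\delta/4$ with probability at least $1/2$. Independently, $\mathcal J_\delta$ is inactive with probability at least $1/2$. Thus $\Pr(Z\ge\sqrt p)$ is bounded away from zero. This contradicts $\mathbb EZ_+^2=O(p^2)$, so $\sum_{j\ge1}(a_j)_+^2\to0$.

*Step 3: The lower bound.* Now fix $\delta\in(0,1/4)$, so that $|\mathcal J_\delta|$ is bounded. The function $\sqrt{r_a(z)}$ is $1$-Lipschitz in each variable. Also $\mathbb Er_1(a_ju')\ge\phi(|a_j|)/3$ for either sign of $a_j$. By (C.1) and (C.2), the events on which exactly one feature of $\mathcal J_\delta$ is active contribute at least

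$$
\frac p3\sum_{j\in\mathcal J_\delta}\phi(|a_j|)-o(p)
$$

to $\mathbb Er_{a_0}(Z)$.

It remains to treat the event that none is active, which has probability $1-o(1)$. Put $\eta=(a_0-1)(1+\sqrt\delta)/2$. For small $p$ and all $z$,

$$
r_{a_0}(z)\ge(1-\sqrt\delta)(z+\eta)^2-16z^4/\delta.
$$

For $z\ge-\sqrt\delta/2$, this follows from Jensen's inequality on $u\in[\sqrt\delta,1]$, where $a_0u+z\ge0$. For smaller $z$, the right side is nonpositive.

We have $\mathbb E(Z_\delta+\eta)^2\ge\operatorname{Var}Z_\delta$ and $\mathbb EZ_\delta^4=O(p\delta^2+p^2)$. Hence

$$
\mathbb Er_{a_0}(Z_\delta)\ge\frac p3\sum_{j\ge1,\ j\notin\mathcal J_\delta}a_j^2-O(p\sqrt\delta)-o(p).
$$

Add the two contributions, use $a^2\ge\phi(|a|)$, and let $\delta\to0$. ∎

### C.2 The Optimal Geometry

*Proof of Theorem 2.* Keep the notation of Theorem 1. All five terms in (4.10) are $o(n)$. Write $Y\approx Y'$ when $\|Y-Y'\|_F^2=o(n)$. The word "most" means all but $o(n)$.

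*The matching.* The spectrum of $C$ stays in a compact subinterval of $(-1/\gamma,1/\gamma)$. By Lemma 4.1, most eigenvalues of $|C|$ are within $o(1)$ of $\{0,t\}$. The matrix $|C|^3-tC^2$ therefore has trace norm $o(n)$, and

$$
\sum_i\left|(|C|^3)_{ii}-tr_i^2\right|=o(n).
$$

Combine this with (4.11) and the last term of (4.10). For most $i$, the numbers $z_ir_i^2$, $r_i^3$ and $tr_i^2$ differ by at most some $\eta=o(1)$. For such $i$, either $r_i\le\eta^{1/4}$, or both $r_i$ and $z_i$ are within $\sqrt\eta$ of $t$.

Let $R$ be the adjacency matrix of the pairs with $|C_{ij}-t|\le\sqrt\eta$. These pairs form a matching, because $2t^2>1$ and $r_i\le1+o(1)$. The rows of $C-tR$ have bounded norm, and most have norm $o(1)$. So $C\approx tR$.

On matched pairs, $M_{ij}=-C_{ij}=-t+o(1)$. For most features, all other overlaps are $o(1)$. This follows from the definition of $C$, the row bound on $E$, and $\Xi=o(n)$.

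*The number of pairs.* Let $X_0=(I-\gamma tR)^{1/2}$. The power series in $\gamma C$ and $\gamma tR$ converge geometrically, so $X\approx X_0$ and $X^{-1}\approx X_0^{-1}$. Let $\beta'n$ be the number of matched features. Since $\operatorname{rank}G=m-o(n)$ and $GX\approx\lambda P$,

$$
\lambda m=\operatorname{tr}(GX_0)+o(n)=n\left[\beta'(c+ts)+1-\beta'\right]+o(n).
$$

As $c+ts>1$, comparison with (4.3) gives $\beta'\to\beta$. If $\beta=0$, we may now take $R=0$.

*Approximate eigenvectors.* The matrix $\lambda X_0^{-1}$ has an orthonormal eigenbasis consisting of:

- $e_i$ for each unmatched $i$, with eigenvalue $\lambda$;
- $u_\pm=(e_i\mp e_{i'})/\sqrt2$ for each matched pair, with eigenvalues $\theta_\pm$.

Since $G\approx\lambda PX_0^{-1}$, most eigenpairs $(u,\theta)$ satisfy $\|Gu-\theta Pu\|=o(1)$.

We transfer this to the full Gram matrix. Extend $u$ by zero, and let $\bar P$ project onto the range of $M$. Since $\Xi=o(n)$, most of these vectors have $\|Mu\|^2=\|Gu\|^2+o(1)$. Also $u^\top Mu=u^\top Gu$, and

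$$
u^\top\bar Pu=\min\{\|z\|^2:Wz=Wu\}\le u^\top Pu,
$$

because the right side is the same minimum over $z$ supported on $\Omega$. Expanding the square gives

$$
\|Mu-\theta\bar Pu\|^2\le\|Gu-\theta Pu\|^2+o(1)=o(1). \tag{C.3}
$$

*Spectral measures.* Let $g$ be $1$-Lipschitz with $|g|\le1$. For $x\ge0$,

$$
|x(g(x)-g(\theta))|\le(2+\theta)\,|x-\theta\mathbf 1[x>0]|.
$$

So (C.3) gives $\|Mg(M)u-g(\theta)Mu\|=o(1)$, uniformly in $g$.

By definition, $\int g\,d\mu_i=(Mg(M))_{ii}/M_{ii}$. For a paired feature, $e_i=(u_++u_-)/\sqrt2$ and $e_i^\top Mu_\pm=(1\pm t)/\sqrt2+o(1)$. Hence

$$
\int g\,d\mu_i=\frac{1+t}2\,g(\theta_+)+\frac{1-t}2\,g(\theta_-)+o(1).
$$

Equation (C.3) also bounds $\|Me_i\|$. Together with (B.2), it gives

$$
(M^2)_{ii}=\sum_\pm\frac{\theta_\pm}{\sqrt2}\langle Me_i,\bar Pu_\pm\rangle+o(1)=\sum_\pm\frac{(1\pm t)\theta_\pm}2+o(1)=1+t^2+v+o(1).
$$

This determines $D_i=M_{ii}^2/(M^2)_{ii}$. The same calculations with $(u,\theta)=(e_i,\lambda)$ handle unpaired features. ∎

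### C.3 The Corollaries

*Proof of Corollary 3.* Exceptional features contribute $o(n)$, since $0\le D_i\le1$. Averaging (B.2) gives

$$
\frac1{1+t^2+v}=\rho_c\,\frac{c^2-s^2}{c^2-t^2s^2}.
$$

Theorem 2 and (4.3) now give the stated limit. It equals $1$ exactly when $t=1$ or $\beta=0$.

If the last assertion failed, counterexamples with $\eta\to0$ would form a near-optimal sequence with $\sum_iD_i/m\to1$. This contradicts the limit just computed. ∎

*Proof of Corollary 4.* Suppose $\mathcal L$ is bounded along a subsequence. The matrix $G$ from Step 1 of Theorem 1 then has blocks of bounded order, with diagonal entries $1+o(1)$ and off-diagonal entries at most $o(1)$.

At most $2d$ unit vectors in $\mathbb R^d$ can have pairwise nonpositive inner products (Rankin, 1955). By compactness and lower semicontinuity of rank, every block eventually has rank at least half its order. So $m\ge n/2-o(n)$, which contradicts $\alpha>2$. ∎

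## D Related Work

- **Scherlis et al. (2022); Ivanov et al. (2026): Capacity and Localization.** Scherlis et al. characterize the matrices that saturate capacity, and find the optimal allocation in a quadratic model. Ivanov et al. introduce the per-feature spectral measure and observe near-saturation in the ReLU model. Theorem 2 computes their measure at the optimum without assuming saturation.

- **Cowsik et al. (2024); Guo et al. (2026): Gaussian Interference.** These are the closest analyses of the large-scale loss. Cowsik et al. treat statistically permutation-symmetric solutions of an untied model. They place the loss per feature between orders $p^2n/m$ and $p^2(n/m)\log(1/p)$. Guo et al. obtain the second order for the tied model with $n\gg m$, using a Gaussian approximation. Theorem 1 optimizes over all tied networks at fixed $n/m$.

- **Chen et al. (2023); Basu Roy Chowdhury and Weiner (2026); Ivanitskiy et al. (2026): Other Rigorous Results.** These works treat, respectively, polygonal critical points in two dimensions, loss bounds for power activations, and support recovery for binary inputs.

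- **Alon (1994); Balla (2023): Almost Nonpositive Overlaps.** Large systems of vectors with very small positive inner products are known from triangle-free graphs and from codes just beyond the Rankin bound. Lemma 3.3 turns any fixed Gram matrix into such a system.

- **Sources of the Techniques.** Identity (4.6) with $X=I$ gives the bound of Welch (1974). Lemma 3.2 uses the Green function identity of Aomoto (1988), and the comparison with the universal cover found in Mohar (2010) and Polyanskii and Sadykov (2023). Lemma 3.3 combines quadratic phases, as in Wootters and Fields (1989), with the use of Weil's bound by Graham and Spencer (1971). Lemma A.1 adapts Wilson's (1974) finite-field lifting of designs and the Hadamard step of Fickus et al. (2012).
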